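\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Self-Stabilization Through Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Shoja modelled Dijkstra's first self-stabilizing system as a
game on a ring of $n$ players. To obtain self-stabilization they use
at least $n-1$ colours and a scheduler that takes one player through
the colours in a cyclic order. We ask whether the players can learn
this behaviour. We prove that for every $n\geq3$ and every number
$k\geq2$ of colours, continuous-time fictitious play self-stabilizes
from all initial beliefs outside a countable union of hyperplanes. It
then eventually follows Dijkstra's rule for some cyclic order of the
colours. Among the regular plays, in which ties are isolated and
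neighbours do not switch simultaneously, exceptions exist precisely
when $k\leq n-4$.
\end{abstract}

\section{Introduction}

Self-stabilization, introduced by Dijkstra \cite{Dij74}, is the ability
of a distributed system to recover from an arbitrary state. In his
first solution $n$ machines on a directed ring each hold one of $k$
values, which we call colours. Machine 1 is \emph{privileged} when it
agrees with its predecessor, and may then take the next colour in a
fixed cyclic order. Any other machine is privileged when it disagrees
with its predecessor, and may then copy it. With enough colours,
eventually a single privilege circulates around the ring.

Apt and Shoja \cite{AS18} recognized a strategic game in this system.
Player 1 wants to differ from his predecessor, the other players want
to agree with theirs, and the moves of the machines are improvement
steps. The payoffs do not tell player 1 which colour to take, and for
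$n>3$ some improvement paths never stabilize. The cyclic order is
therefore supplied from outside the game, by a \emph{scheduler}. This
works with $n-1$ colours and fails with $n-2$ \cite{FHP05,AS18}.

Can the players arrive at Dijkstra's solution on their own? We answer
this question for \emph{fictitious play} \cite{Bro51}, the classical
learning rule in which everybody plays a best response to the
accumulated past play of the others. We work in continuous time, so the
rule determines both who moves and which colour he takes. For $n\geq3$
and $k\geq2$ we prove the following.

\begin{description}
\item[Self-stabilization is learned.] For all initial beliefs outside a
  countable union of hyperplanes, fictitious play is unique and
  self-stabilizes (Theorem~\ref{thm:main}). No relation between $n$ and
  $k$ is needed.
\item[The scheduler is learned.] In every regular fictitious play that
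  self-stabilizes, player 1 ends up running through all $k$ colours in
  a fixed cyclic order (Theorem~\ref{thm:order}).
\item[The exceptions have an exact threshold.] All regular fictitious
  plays self-stabilize if and only if $k\geq n-3$
  (Theorem~\ref{thm:all} and Example~\ref{ex:wave}).
\end{description}

Here a play is regular if ties occur only at isolated moments and
neighbours never switch simultaneously. The plays in the first item are
regular.

The first item is the main result. For $n=3$ and $k=2$ the game is
Jordan's three-player matching pennies \cite{Jor93}, in which the limit
cycle of fictitious play is well known. The recent general results of
\cite{BP26} concern the stability of a given cycle. We have to exclude,
for all $n$ and $k$, all the cycles in which several privileges
survive. The earlier work is discussed in the final section.

Two notions of best response occur below. A player moves according to
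his best response to the \emph{past} play. Whether he is privileged
depends, as in \cite{AS18}, on his best response to the \emph{current}
joint strategy.

\section{Preliminaries}

Throughout, $n\geq3$, $N=n-1$, and $C$ is a set of $k\geq2$ colours.
The game $\mathcal{G}$ of \cite{AS18} has players $1,\dots,n$, each with
the strategy set $C$. The predecessor of player $i$ is $i-1$, where $0$
stands for $n$. In a joint strategy $s$ player 1 receives 1 if
$s_1\neq s_n$, and player $i\neq1$ receives 1 if $s_i=s_{i-1}$. In the
remaining cases the player receives 0 and is called
\textbf{privileged}. Some player is always privileged, that is,
$\mathcal{G}$ has no pure Nash equilibrium.

A joint strategy is \textbf{legitimate} if exactly one player is
privileged. In an \textbf{improvement step} one player changes his
colour and increases his payoff. An \textbf{improvement path} is an
infinite sequence of consecutive such steps. It \textbf{ensures
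self-stabilization} if each player moves infinitely often and all but
finitely many of its joint strategies are legitimate. Given a cyclic
order on $C$, \textbf{Dijkstra's scheduler} requires that player 1,
whenever he moves, takes the successor of his colour.

We write $e_c$ for the unit vector of a colour $c$ in $\mathbb{R}^C$.

\begin{definition}
\mbox{}
\begin{itemize}
\item A \textbf{prior} consists of $n$ vectors $x_i(0)\in\mathbb{R}^C$
  with positive coordinates. It is \textbf{generic} if these $nk$
  coordinates are linearly independent over the real algebraic numbers.
\item A \textbf{fictitious play} is a family of functions
  $x_i(t)=x_i(0)+\int_0^t a_i(\tau)\,d\tau$, $t\geq0$, where each
  $a_i(t)$ is a probability vector supported on the best responses of
  player $i$ to $x_{i-1}(t)$. These are the colours minimal in $x_n(t)$
  if $i=1$, and the colours maximal in $x_{i-1}(t)$ otherwise.
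\item A fictitious play is \textbf{regular} if in each bounded interval
  all best responses are unique except at finitely many moments, and no
  player switches his colour at the same moment as his predecessor.
\end{itemize}
\end{definition}

So $x_i(t)$ records how long player $i$ has used each colour. The
non-generic priors lie in a countable union of hyperplanes, and hence
have measure zero.

A regular fictitious play contains infinitely many switches, since a
privileged player eventually switches if nobody else does. We shall
also have to rule out infinitely many switches in finite time. So we
call a \textbf{run} a fictitious play on an interval $[0,t^*)$, where
$t^*\leq\infty$, that has infinitely many switches and is regular on
every $[0,t]$ with $t<t^*$.

\section{The improvement path of fictitious play}

Let $s(t)$ be the joint strategy played in a run at the moment $t$. The
vector
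\[
\xi_i=x_i(t)-t\,e_{s_i(t)}
\]
changes only when player $i$ switches. The first assertion below is an
instance of the improvement principle of \cite{MS97}.

\begin{note}\label{not:step}
Suppose that in a run player $i$ switches from $a$ to $b$ at the moment
$t$, and let $v=e_a-e_b$. Then the switch is an improvement step, and
\begin{equation}\label{eq:shear}
\xi_i\text{ becomes }\xi_i+tv,\qquad\text{where }
t=\begin{cases}\ip{v}{\xi_{i-1}}&\text{if }i\neq1,\\
-\ip{v}{\xi_n}&\text{if }i=1.\end{cases}
\end{equation}
\end{note}
\begin{proof}
The predecessor keeps his colour around $t$, and $\ip{v}{x_{i-1}}$
changes sign at $t$. It decreases if $i\neq1$, so the predecessor plays
$b$. It increases if $i=1$, so he plays $a$. The formulas follow from
$\ip{v}{x_{i-1}(t)}=0$ and the continuity of $x_i$. \HB
\end{proof}

Thus each run determines an improvement path, in which simultaneous
switches are listed in any order. We say that the run
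\textbf{self-stabilizes} if this path ensures self-stabilization.

\begin{lemma}\label{lem:exist}
A generic prior has a run, and every fictitious play with this prior
coincides with the run on its interval $[0,t^*)$.
\end{lemma}
\begin{proof}
Initially the best responses are unique. We maintain the invariant that
the coordinates of $(\xi_1,\dots,\xi_n)$ are linearly independent over
the real algebraic numbers. While $s$ is played, two colours other than
$s_i$ never tie in $x_i$, and $s_i$ ties with $b$ only at the moment
$\xi_i(b)-\xi_i(s_i)$. These moments differ for different pairs
$(i,b)$. So when a best response next ceases to be unique, this happens
for one player and two colours. All other players must keep their
colours around that moment. The tie is therefore broken at once, and
the player switches. The map (\ref{eq:shear}) and its inverse have
integer matrices, so the invariant is preserved. \HB
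\end{proof}

The next lemma describes the tail of a run.

\begin{lemma}\label{lem:tail}
For each run there are $p\in\{0\}\cup\{2,\dots,n-2\}$ and colours
$w_j$ with the following properties. Eventually exactly $p+1$ players
are privileged. The consecutive switches of each player $i$ can be
numbered so that, for all large $j$, he switches from $w_{j-1}$ to $w_j$
at a moment $T_i(j)$. Moreover, $w_{j+p}=w_j$ and
\begin{equation}\label{eq:order}
\begin{gathered}
T_i(j)<T_{i+1}(j)<T_i(j+1)\quad(i<n),\\
T_n(j-1)<T_1(j+p)<T_n(j).
\end{gathered}
\end{equation}
If $t^*=\infty$, then every colour occurs infinitely often in $w$.
\end{lemma}
\begin{proof}
A step removes the privilege of the mover and affects no other player
except his successor. So the number of privileged players never grows
and is eventually constant. From then on each step passes the privilege
to a successor who did not have one. Hence the switches of a player and
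of his successor alternate, and everybody switches infinitely often.
Players $2,\dots,n$ copy the colours $w_j$ of player 1, which gives the
first line of (\ref{eq:order}). The second line holds for some integer
$p$. Player 1 leaves $w_{j+p-1}$ while player $n$ holds $w_{j-1}$, so
these colours are equal.

Let $j_i$ be the number of the latest switch of player $i$. The numbers
\begin{equation}\label{eq:cut}
j_n+p+1-j_1,\quad j_1-j_2,\quad\dots,\quad j_{n-1}-j_n
\end{equation}
are 1 or 0 according as players $1,\dots,n$ are privileged or not.
Their sum is $p+1$ and both values occur, so $0\leq p\leq n-2$. Also
$p\neq1$, since $w_{j+1}\neq w_j$.

If $t^*=\infty$, then some coordinate of $x_n$ is unbounded. Its colour
occurs infinitely often in $w$ and is minimal in $x_n$ whenever player
1 adopts it. So all coordinates of $x_n$ are unbounded. \HB
\end{proof}

So a run self-stabilizes exactly when $p=0$. Put
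$v_j=e_{w_{j-1}}-e_{w_j}$ and let $\xi_i(j)$ be the value of $\xi_i$
just after $T_i(j)$. Since $\ip{v_j}{v_j}=2$, we can rewrite
(\ref{eq:shear}) as
\begin{equation}\label{eq:system}
\begin{gathered}
\xi_i(j)=\xi_i(j-1)+T_i(j)v_j,\qquad
T_{i+1}(j)=\ip{v_j}{\xi_i(j)}\qquad(1\leq i\leq n),\\
T_1(j+p)=2T_n(j)-T_{n+1}(j).
\end{gathered}
\end{equation}
Here $T_{n+1}$ is an auxiliary sequence, defined by the first line.

Let $H(j)$ be the coordinate $w_j$ of $\xi_n(j+1)$. In a run it is the
weight of $w_j$ in $x_n$ when player $n$ leaves this colour. Let $j^-$
be the last index before $j$ at which the colour $w_j$ occurs. Then
$H(j^-)$ is the coordinate $w_j$ of $\xi_n(j-1)$, and (\ref{eq:system})
gives
\begin{align}
H(j)-H(j-1)&=T_n(j+1)-T_{n+1}(j),\label{eq:H1}\\
H((j+1)^-)-H(j^-)&=T_1(j+p+1)-T_n(j).\label{eq:H2}
\end{align}

Call $w$ \textbf{cyclic} of order $q$ if it repeats a list of $q$
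distinct colours. The right-hand side of (\ref{eq:H2}) is non-negative
by (\ref{eq:order}). Consequently,
\begin{equation}\label{eq:cyclic}
\text{if $H$ is eventually strictly increasing, then $w$ is eventually
cyclic.}
\end{equation}
Indeed, the injective map $j\mapsto j^-$ is then eventually increasing
and takes all large values, so it is eventually a translation.

We shall use the functions
\[
\lambda(z)=z^N(2-z),\qquad
\varphi_q(u)=\frac{2-u-u^{q-1}}{1-u^q}
=1+\frac{(1-u)(1-u^{q-1})}{1-u^q}.
\]
If $(w_j)_{j\in\mathbb{Z}}$ is cyclic of order $q$, then
$\varphi_q(u)=\sum_{l\geq0}\ip{v_j}{v_{j-l}}u^l$ for $|u|<1$. So for
$0<|u|<1$ the sequences
\begin{equation}\label{eq:wave}
T_i(j)=\varphi_q(u)^{i-1}u^{-j},\qquad \xi_i(j)=\sum_{l\leq j}T_i(l)v_l
\end{equation}
satisfy (\ref{eq:system}) if and only if $u^p\lambda(\varphi_q(u))=1$.

\begin{note}\label{not:phi}
Let $|u|=r\in(0,1)$, $\delta=r-\re u$ and $c=\varphi_q(r)-1$. Then $c>0$
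and $\re\varphi_q(u)\geq\varphi_q(r)+c^2\delta$.
\end{note}
\begin{proof}
The number $1/(\varphi_q(u)-1)$ is the average of $(1+a)/(1-a)$ over
$a=u$ and $a=u^{q-1}$. The function $|z|^2/\re z=1/\re(1/z)$ is convex on
the right half-plane and equals $|1+a|^2/(1-|a|^2)$ at $z=(1+a)/(1-a)$.
As $|1+u|^2=(1+r)^2-2\delta$, we get
$0<1/\re(\varphi_q(u)-1)\leq1/c-\delta$. This implies the claim. \HB
\end{proof}

\section{Learning Dijkstra's scheduler}

We first determine what happens once a legitimate joint strategy is
reached. By Rouch\'e's theorem on circles of radius slightly above 1,
the equation $\lambda(z)=1$ has exactly one root $\gamma$ outside the
closed unit disc. It is simple and lies in $(1,2)$. For $n=3$ it is the
golden ratio.

\begin{theorem}\label{thm:order}
Consider a run that self-stabilizes.
\begin{enumerate}[(i)]
\item It is defined for all $t\geq0$, so it is a regular fictitious play.
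\item For some cyclic order on $C$, a suffix of its improvement path
  follows Dijkstra's scheduler.
\item For some $\alpha>0$ we have
  $T_i(j)\sim\alpha\gamma^{i-1}r^{-j}$ as $j\to\infty$, where
  $r\in(0,1)$ is the positive root of
  \begin{equation}\label{eq:r}
  (\gamma-1)(u+\dots+u^{k-2})+\gamma u^{k-1}=2-\gamma.
  \end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We have $p=0$, so $T_1(j)<\dots<T_n(j)<T_1(j+1)$ for large $j$.

\smallskip\noindent
$(i)$ Let $\Delta_i(j)=T_{i+1}(j)-T_i(j)$ for $i\leq N$, and
$\ell(j)=T_n(j)-T_1(j)$. The colour $w_{j-1}$ is maximal in $x_i$ at the
moment $T_{i+1}(j-1)$, and player $i$ keeps it until $T_i(j)$. The
colour $w_j$ has to make up for this lead, so
$\Delta_i(j)\geq T_i(j)-T_{i+1}(j-1)$. Taking $i=N$ and $i=1$ we get
\[
\Delta_N(j)\geq\Delta_1(j)+\dots+\Delta_{N-1}(j),\qquad
\Delta_1(j+1)\geq\Delta_N(j).
\]
Since $N\geq2$, it follows that
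$\ell(j+1)\geq2\Delta_1(j+1)\geq2\Delta_N(j)\geq\ell(j)$. Hence
$t^*=\infty$.

\smallskip\noindent
$(ii)$ By (\ref{eq:system}) and (\ref{eq:H1}),
\[
H(j)-H(j-1)=T_n(j+1)-T_n(j)-\ell(j)>\ell(j+1)-\ell(j)\geq0.
\]
So $w$ is eventually cyclic by (\ref{eq:cyclic}). Its order is $k$ by
Lemma~\ref{lem:tail}.

\smallskip\noindent
$(iii)$ By (\ref{eq:system}) and $(ii)$, for $i\leq n$ and large $j$,
\[
T_{i+1}(j)-T_{i+1}(j-k)=2T_i(j)-T_i(j-1)-T_i(j-k+1),
\]
and $T_1=2T_n-T_{n+1}$. So each $T_i(j)$ is eventually a sum of terms
$u^{-j}$ with coefficients polynomial in $j$, where the $u$ with $|u|<1$
and their multiplicities come from the equation
$\lambda(\varphi_k(u))=1$. By Note~\ref{not:phi} this equation reduces
to $\varphi_k(u)=\gamma$, which is (\ref{eq:r}). The root $r$ is simple,
and by the triangle inequality the other roots have larger modulus.
Hence $T_i(j)=(\alpha\gamma^{i-1}+o(1))r^{-j}$ for some $\alpha\geq0$.

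To see that $\alpha\neq0$, consider
\begin{equation}\label{eq:V}
V(t)=\sum_{i<n}\max x_i(t)-\min x_n(t).
\end{equation}
Its derivative is $n-1$ minus the number of privileged players, so
$V(t)=(n-2)t+O(1)$. Between $T_1(j)$ and $t=T_1(j+k)$ every colour is at
some moment maximal in $x_i$, for each $i<n$, and at some moment minimal
in $x_n$. So the coordinates of each $x_i(t)$ differ by at most
$t-T_1(j)$, and
\[
V(t)\leq(n-2)t/k+n(t-T_1(j))+O(1).
\]
It follows that $T_1$ grows exponentially. Its generating function is
rational with positive coefficients, so by Pringsheim's theorem it has a
pole in $(0,1)$. This pole can only be $r$. \HB
\end{proof}

By $(iii)$ the empirical frequencies $x_i(t)/t$ jointly approach a
closed polygon that depends only on the cyclic order. It is a Shapley
polygon in the terminology of \cite{GH95}.

\section{Arbitrary priors}

The function $V$ also limits the number of privileges that can survive.

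\begin{theorem}\label{thm:all}
If $k\geq n-3$, then every regular fictitious play in $\mathcal{G}$
self-stabilizes.
\end{theorem}
\begin{proof}
Suppose that $p>0$. By Lemma~\ref{lem:tail} each period of $w$ contains
all colours, so $p\geq k$. The function (\ref{eq:V}) satisfies
$V(t)=(n-2-p)t+O(1)$. Comparing the maxima and the minimum with the
averages gives $V(t)\geq(n-2)t/k-O(1)$. Hence $n-2-k\geq(n-2)/k$, that
is, $(n-2)(k-1)\geq k^2$. This forces $n-2>k+1$, contrary to the
assumption. \HB
\end{proof}

The bound cannot be improved.

\begin{example}\label{ex:wave}
Let $k\leq n-4$, let $w$ be cyclic of order $k$, and take $p=k$. The
function $u^k\lambda(\varphi_k(u))$ equals 0 at $u=0$ and 1 at $u=1$,
where its derivative is $k-(n-2)(k-1)/k$. Unless $(n,k)=(6,2)$, this
derivative is negative, so the function also equals 1 at some
$r\in(0,1)$.

Take (\ref{eq:wave}) with $u=r$. Let player $i$ play $w_j$ from $T_i(j)$
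to $T_i(j+1)$, for all $j\in\mathbb{Z}$, and let $x_i(t)$ record his
play during $(0,t]$. The weight of $w_j$ at $T_i(j+1)$ is proportional
to $r^{-j}$. So while player $i$ plays $w_j$, this colour rises from the
lowest to the highest place in $x_i$. Among the other colours $w_{j+1}$
is the lowest and $w_{j-1}$ the highest. By (\ref{eq:system}), $w_j$
passes $w_{j-1}$ at $T_{i+1}(j)$, and for $i=n$ it passes $w_{j+1}$ at
$T_1(j+k+1)$. Hence everybody plays a best response. Restarting the
clock at a positive moment, we get a regular fictitious play in which
$k+1$ players are always privileged.

For $(n,k)=(6,2)$ the same is achieved by $T_i(j)=2j+i$, with a prior
for which $w_{j-1}$ leads $w_j$ by 1 in $x_i(T_i(j))$. \HB
\end{example}

\section{Generic priors}

We now show that all plays in which several privileges survive are
exceptional.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $k\geq2$. For every generic prior the fictitious play
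in $\mathcal{G}$ is unique, is regular, and self-stabilizes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exist} and Theorem~\ref{thm:order}$(i)$ it suffices to
show that $p=0$ for the run of a generic prior. Suppose that $p\geq2$.
Extend the periodic tail of $w$ to all integers, and let $q$ be the
number of colours in it. Then $2\leq q\leq p<N$.

Part 1 shows that a fastest growing solution of (\ref{eq:system}) must
respect the order (\ref{eq:order}). Parts 2--5 deduce from this that $w$
is cyclic. Part 6 then finds a faster solution, which is a
contradiction.

\medskip\noindent
\emph{Part 1: an ordered solution of maximal growth.}

The vectors $v_j$ span the space $E$ of vectors with sum zero that are
supported on the colours of $w$. Its dimension is $d=q-1$. The equations
(\ref{eq:system}) remain true when each $\xi_i(j)$ is projected
orthogonally on $E$. By a \emph{solution} we mean a family
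$(T_i(j),\xi_i(j))_{j\in\mathbb{Z}}$ that satisfies (\ref{eq:system})
and has $\xi_i(j)\in E$. The shift $j\mapsto j+p$ is a linear map
$\mathcal{S}$ on the space of solutions. Let $R$ be its spectral radius.
Call a real solution \emph{ordered} if $T_1,\dots,T_n\geq0$ and
(\ref{eq:order}) holds for all $j$ with $\leq$ in place of $<$.

\smallskip\noindent
\emph{Claim 1.} Some ordered solution is an eigenvector of $\mathcal{S}$
with eigenvalue $R$.

\smallskip\noindent
\emph{Proof.}
Call $(j_1,\dots,j_n)$ a \emph{cut} if all numbers (\ref{eq:cut}) are 0
or 1. Both values occur, so in every cut some $j_i$ can be increased by
1, and some can be decreased by 1, to give another cut. The tail of the
run is a sequence of such increases. Extend it backwards indefinitely.
Every $j_i$ then runs through $\mathbb{Z}$, and (\ref{eq:system}) says
precisely that each increase transforms the state
$(\xi_i(j_i))_i\in E^n$ by the invertible map (\ref{eq:shear}). So the
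solutions correspond bijectively to the states at a fixed late cut. In a
rational basis of $E^n$ the map $\mathcal{S}$ has a rational matrix.

The generalized eigenspaces of $\mathcal{S}$ for the eigenvalues of
modulus less than $R$ span a proper subspace defined over the real
algebraic numbers. By the invariant in the proof of
Lemma~\ref{lem:exist}, the solution $X$ that extends the run is not in
this subspace. So $\mathcal{S}$ has spectral radius $R$ on the span $W$
of $X,\mathcal{S}X,\mathcal{S}^2X,\dots$

Fix a large $j_0$ and consider the solutions in $W$ that satisfy the
conditions for being ordered for all $j\geq j_0$. They form a closed
convex cone that is invariant under $\mathcal{S}$ and spans $W$. It
contains no line: if all $T_i(j)$ vanish for large $j$, then each
$\xi_i(j)$ is eventually constant and orthogonal to all $v_j$, hence
zero. A linear map that preserves such a cone has in it an eigenvector
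for its spectral radius \cite{Bir67}. For this eigenvector the
conditions extend to all $j$. \HB

\medskip\noindent
\emph{Part 2: a polynomial with known power sums.}

For complex $z\neq2$ put $\theta=1/(2-z)$ and define on the
complexification of $E$
\[
M(z)=(I-\theta v_pv_p^{\top})\cdots(I-\theta v_1v_1^{\top}).
\]
The $j$th factor multiplies $v_j$ by $-z/(2-z)$ and fixes the vectors
orthogonal to it. Suppose that $z\notin\{0,2\}$ and that $\eta(0)$ is an
eigenvector of $M(z)$ with eigenvalue $\mu$. Define two-sided sequences
by
\begin{equation}\label{eq:eta}
y(j)=-\theta\ip{v_j}{\eta(j-1)},\qquad \eta(j)=\eta(j-1)+y(j)v_j.
\end{equation}
Then $\ip{v_j}{\eta(j)}=zy(j)$, and the shift by $p$ multiplies both
sequences by $\mu$. If $\mu=\lambda(z)$, then $T_i=z^{i-1}y$ and
$\xi_i=z^{i-1}\eta$ form a complex solution, so $|\lambda(z)|\leq R$.
Put $D=p+d$.

\smallskip\noindent
\emph{Claim 2.} The numbers $z\notin\{0,2\}$ for which $\lambda(z)$ is
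an eigenvalue of $M(z)$ are the roots of a polynomial $F$ of degree $nd$
with the following properties, where the roots are counted with
multiplicity.
\begin{enumerate}[(a)]
\item At most $D$ roots have $\re z>1$, and these satisfy
  $1<|\lambda(z)|\leq R$. The other roots satisfy $|z|\leq1$ and
  $|\lambda(z)|\leq1$.
\item Summing over the roots, $\sum z^N=D2^N$ and $\sum\lambda(z)=nd$.
\end{enumerate}

\noindent
\emph{Proof.}
For $0\leq\tau\leq1$ let
\begin{align*}
F_\tau(z)&=(z-2)^Dz^{Nd}\det\bigl(I-\tau M(z)/\lambda(z)\bigr)\\
&=\pm(2-z)^p\det\bigl(\lambda(z)I-\tau M(z)\bigr).
\end{align*}
Each factor of $M$ differs from $I$ by a matrix of rank one, so every
minor of $M$ has degree at most $p$ in $\theta$. Thus $F_\tau$ is a
polynomial. It is monic of degree $D+Nd=p+nd$. Since
$\det M=(-z/(2-z))^p$, the polynomial $F_1$ equals $\pm z^p$ plus a
multiple of $\lambda(z)$. As $N>p$, the quotient $F=F_1/z^p$ is a
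polynomial that vanishes neither at 0 nor at 2.

(a) If $\re z=1$, then $M(z)$ is unitary and $|\lambda(z)|\geq1$. So for
$\tau<1$ no root of $F_\tau$ lies on this line, and exactly $D$ roots
lie to its right, as for $\tau=0$. Hence $F_1$ has at most $D$ roots
there. If $\re z>1$, then $M(z)$ strictly increases the norm of every
non-zero vector, because the $v_j$ span $E$. If $\re z\leq1$, then
$M(z)$ does not increase norms, so a root satisfies
$|z|^n\leq|\lambda(z)|\leq1$.

(b) As $z\to\infty$ we have $M(z)=I+O(1/z)$, so
\[
\log\bigl(F(z)/z^{nd}\bigr)=D\log(1-2/z)+dz^{-n}+O(z^{-n-1}).
\]
Comparing coefficients gives $\sum z^N=D2^N$ and $\sum z^n=D2^n-nd$. \HB

\smallskip
Since $D2^N>nd$, some root has modulus greater than 1. So $R>1$.

\medskip\noindent
\emph{Part 3: a positive root.}

From now on $T_i$ and $\xi_i$ denote the solution of Claim 1. On the
$p$-dimensional space of sequences with $y(j+p)=Ry(j)$ define
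\[
(Ky)(j)=\sum_{l\leq j}\ip{v_j}{v_l}\,y(l).
\]
As $R>1$, the series converges and $\xi_i(j)=\sum_{l\leq j}T_i(l)v_l$.
So (\ref{eq:system}) becomes
\[
T_{i+1}=KT_i,\qquad\lambda(K)T_1=RT_1,
\]
and $T_1\neq0$. For $z\notin\{0,2\}$, the equations (\ref{eq:eta}) match
the eigenvectors of $K$ for the eigenvalue $z$ with the eigenvectors of
$M(z)$ for the eigenvalue $R$.

We show that $K-I$ has a positive inverse. Let $g=(K-I)y$ and
$\eta(j)=\sum_{l\leq j}y(l)v_l$. Then
\[
y(j)=g(j)-\ip{v_j}{\eta(j-1)},\qquad\eta(j)=\pi_j\eta(j-1)+g(j)v_j,
\]
where $\pi_j=I-v_jv_j^{\top}$ exchanges the coordinates $w_{j-1}$ and
$w_j$. For $l<j$ the vector $\pi_{j-1}\cdots\pi_{l+1}v_l$ has the form
$e_a-e_{w_{j-1}}$ with $a\neq w_{j-1}$. Its inner product with $-v_j$ is
1 or 2. Therefore
\begin{equation}\label{eq:positive}
y(j)=g(j)+\sum_{l<j}b_{jl}\,g(l),\qquad b_{jl}\in\{1,2\}.
\end{equation}
So $(K-I)^{-1}$ is a positive matrix in the coordinates
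$y(1),\dots,y(p)$. By Perron's theorem $K$ has an algebraically simple
eigenvalue $\kappa>1$ with positive left and right eigenvectors. No
other eigenvalue has a positive eigenvector, and none lies in
$(1,\kappa)$. Denote the right eigenvector by $y_+$.

The left eigenvector does not vanish on $T_1$, since $T_1\geq0$. Hence
\[
R=\lambda(\kappa).
\]
So $\kappa<2$, and $\kappa$ is a root of $F$. For the same reason the
spectral projection on $y_+$, which is a polynomial in $K$, does not
vanish on $T_1$. The span of $T_1,\dots,T_n$ is invariant under $K$, so
it contains $y_+$.

Put $\sigma=(\kappa-1)/(2-\kappa)$ and $G(j)=\sum_{l\leq j}y_+(l)$. By
(\ref{eq:positive}),
\[
\sigma G(j-1)\leq y_+(j)\leq2\sigma G(j-1).
\]
Hence $G(j)\geq(1+\sigma)G(j-1)$ and
$y_+(j+1)\geq\sigma G(j)\geq(\sigma+\frac12)y_+(j)$. In terms of
$\kappa$ this gives
\begin{equation}\label{eq:growth}
R\geq(2-\kappa)^{-p},\qquad
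y_+(j+1)\geq\frac{\kappa}{2(2-\kappa)}\,y_+(j).
\end{equation}
The first inequality says that $\kappa^N(2-\kappa)^{p+1}\geq1$. As
$\kappa(2-\kappa)<1$, it implies $p\leq N-2$. It also implies
\begin{equation}\label{eq:smallN}
\text{if }p\geq3\text{ and }N\leq6,\text{ then }\kappa<1.4,
\end{equation}
because $z^6(2-z)^4$ decreases on $[1.2,2]$ and is less than 1 at $1.4$.

\medskip\noindent
\emph{Part 4: the positive root is large.}

\smallskip\noindent
\emph{Claim 3.} If $q\geq3$, then $\kappa>3/2$.

\smallskip\noindent
\emph{Proof.}
Suppose that $\kappa\leq3/2$. We have $3\leq q\leq p\leq N-2$, so
$N\geq5$ and $D-1\leq2(N-3)$. Consider
\[
f(z)=z^N+\tfrac N2\lambda(z),\qquad f'(z)=\tfrac{Nn}2z^{N-1}(2-z).
\]
By Claim 2 the sum of $f$ over the roots of $F$ is $D2^N+Nnd/2$. Choose
$D$ roots that include all those with $\re z>1$, and so include
$\kappa$. On each of the other $nd-D$ roots $|f|\leq1+N/2$. Since
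$D>2d$, the sum of $\re f$ over the chosen roots is at least
\[
D2^N-nd+D(1+N/2)>D2^N.
\]

Take $b\in[\kappa,3/2]$ and $\varepsilon\in(0,1/2)$ such that
$\lambda(2-\varepsilon)>\lambda(b)$. The function $\lambda$ increases on
$[0,2N/n]$ and decreases on $[2N/n,2]$, so $\lambda>R$ on
$(\kappa,2-\varepsilon]$. Every root $z$ satisfies
$\lambda(|z|)\leq|\lambda(z)|\leq R$, which leaves two cases.

If $|z|\leq\kappa$, then $|f(z)|\leq f(\kappa)\leq f(2)=2^N$.

If $|z|>2-\varepsilon$, then $|z|^N|2-z|<(2-\varepsilon)^N\varepsilon$
yields $|2-z|<\varepsilon\min\{1,(2/|z|)^N\}$. Integrating $f'$ along
the segment from 2 to $z$ we get
\[
|f(z)-2^N|\leq\tfrac{Nn}4\max\{2,|z|\}^{N-1}|2-z|^2
\leq2^N\,\tfrac{Nn}8\,\varepsilon^2.
\]

Apply these bounds to the $D-1$ chosen roots other than $\kappa$, and
use $f(\kappa)\leq f(b)$. After division by $2^N$ we obtain
\begin{equation}\label{eq:false}
1<\Bigl(\frac b2\Bigr)^N\Bigl(1+\frac{N(2-b)}2\Bigr)
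+\frac{(N-3)N(N+1)}4\,\varepsilon^2.
\end{equation}
The following choices make (\ref{eq:false}) false. The first two use
(\ref{eq:smallN}).
\begin{itemize}
\item For $N=5$ take $b=1.4$ and $\varepsilon=0.15$. Then
  $\lambda(b)<3.23<\lambda(2-\varepsilon)$, and the right-hand side is
  less than $0.76$.
\item For $N=6$ take $b=1.4$ and $\varepsilon=0.1$. Then
  $\lambda(b)<4.6<\lambda(2-\varepsilon)$, and the right-hand side is
  less than $0.65$.
\item For $N\geq7$ take $b=3/2$ and $\varepsilon=(3/4)^{N+1}$. Then
  $\lambda(2-\varepsilon)/\lambda(b)=\frac32(1-\varepsilon/2)^N$. This
  exceeds $1.04$ for $N=7$, and it exceeds 1 for $N\geq8$ because
  $N\varepsilon/2<1/3$. For $N=7$ the two terms on the right-hand side
  are less than $0.37$ and $0.57$, and both decrease with $N$. \HB
\end{itemize}

\noindent
\emph{Part 5: the order of the colours.}

\smallskip\noindent
\emph{Claim 4.} The sequence $w$ is cyclic.

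\smallskip\noindent
\emph{Proof.}
This is clear for $q=2$, so by Claim 3 we can assume that $\kappa>3/2$.
Then $R>2^p$ by (\ref{eq:growth}). The polynomial $R-\lambda(z)$ has two
roots in $(1,2)$, counted with multiplicity. One is $\kappa$. Call the
other $\nu$.

Suppose that $\nu\neq\kappa$ and that $\nu$ is an eigenvalue of $K$.
Then $R$ is an eigenvalue of $M(\nu)$. Put $\theta=1/(2-\nu)>1$ and let
$\Gamma_j$ be the cone of the vectors in $E$ whose coordinates other
than $w_j$ are non-negative. Take a non-zero vector in $\Gamma_{j-1}$,
with the coordinate $-\alpha<0$ at $w_{j-1}$ and $\beta\geq0$ at $w_j$.
The $j$th factor of $M(\nu)$ adds $\theta(\alpha+\beta)v_j$ to it. The
result lies in $\Gamma_j$, and its coordinate $w_j$ is at most
$-\theta\alpha$. So $M(\nu)$ preserves $\Gamma_0$ and has in it an
eigenvector with an eigenvalue $\Lambda\geq\theta^p$.

Here $\Lambda\neq R$, since otherwise (\ref{eq:eta}) would give a
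positive eigenvector of $K$ for $\nu$. All eigenvalues of $M(\nu)$ have
modulus at least 1. Hence
\[
R\Lambda\leq|\det M(\nu)|=(2\theta-1)^p,
\]
so $R<2^p$, a contradiction.

Thus $\nu$ is either not an eigenvalue of $K$, or it is the simple
eigenvalue $\kappa$ and a double root of $R-\lambda(z)$. In both cases
the factor $K-\nu I$ can be cancelled from $(RI-\lambda(K))T_1=0$. Since
\[
\frac{R-\lambda(z)}{z-\nu}=z^N-(2-\nu)\sum_{i=1}^N\nu^{N-i}z^{i-1},
\]
$T_n$ is a combination of $T_1,\dots,T_N$ with positive coefficients.

Fix $j$ and let $h(y)=y(j+1)-(Ky)(j)$. The solution is ordered, so
$h(T_i)\geq0$ for $i\leq N$. Hence $h(T_n)\geq0$, with equality only if
$h$ vanishes on all of $T_1,\dots,T_n$, and therefore on $y_+$. But
$h(y_+)>0$ by (\ref{eq:growth}), as $\kappa>3/2$. So $h(T_n)>0$ for
every $j$. By (\ref{eq:H1}) the sequence $H$ is strictly increasing. Now
(\ref{eq:cyclic}) applies, as its proof uses only the weak form of
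(\ref{eq:order}). \HB

\medskip\noindent
\emph{Part 6: a faster solution.}

Write $\varphi=\varphi_q$, $m=p+1$, $r=R^{-1/p}$ and
$L(u)=u^p\lambda(\varphi(u))$. The function $L$ is analytic in the open
unit disc and has a zero of order $m\geq3$ at 0. The sequence $r^{-j}$
is a positive eigenvector of $K$, so $\kappa=\varphi(r)$ and $L(r)=1$.
By (\ref{eq:wave}) and the definition of $R$,
\begin{equation}\label{eq:noroot}
L(u)\neq1\quad\text{for }|u|<r.
\end{equation}

\noindent
\emph{Claim 5.} For some $c_0>0$ we have $|L(u)|\geq1+c_0\delta$ on the
circle $|u|=r$, where $\delta=r-\re u$.

\smallskip\noindent
\emph{Proof.}
If $q=2$, then $L=u^m\varphi^n$ and Note~\ref{not:phi} applies. So let
$q\geq3$. Then $N\geq7$ by Claim 3 and (\ref{eq:smallN}). Put
\[
A=1+u+\dots+u^{q-1},\quad B=2+u+\dots+u^{q-2},\quad B^*=u^{q-2}B(1/u),
\]
and $\psi=B^*/A$. Then $2A=B+uB^*$, $\varphi=B/A=2-u\psi$ and
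$L=u^m\varphi^N\psi$.

We first show that $r<1/5$ and $N\geq9$. Consider the polynomial
\[
P=A^n(1-L)=A^n-u^mB^NB^*,
\]
which has degree $nd$. The polynomial $B=(2-u-u^{q-1})/(1-u)$ has no
zero in the closed unit disc, and $|A|\leq|B|=|B^*|$ on the unit circle.
Applying Rouch\'e's theorem to $\tau A^n-u^mB^NB^*$ and letting
$\tau\uparrow1$, we see that $P$ has at most $m+q-2<2(m-1)$ roots in the
open unit disc. They have modulus at least $r$ by (\ref{eq:noroot}).

We have $L=2^Nu^m+O(u^{m+1})$, and $q$ does not divide $m$. So the
coefficient of $u^m$ in $\log P$ is $n/m-2^N$, and the sum of $u^{-m}$
over the roots of $P$ is $m2^N-n$. The roots with $|u|\geq1$ contribute
at most $nd$ in modulus, and $n+nd=nq\leq N^2-1\leq2^N$. Hence
$r^{-m}>2^{N-1}$.

On the other hand $r^{-m}=\varphi(r)^N\psi(r)$, and
$\psi(r)=1+r^{q-2}(1-r)/A(r)$ lies between 1 and $1+r$. Therefore
\[
\tfrac12<2^{-N}r^{-m}\leq(1-r/2)^N(1+r).
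\]
The last expression is at most 1 and decreases in both $r$ and $N$. It
is less than $0.491$ for $N=7$ and $r=1/4$, so $r<1/4$. As $m\geq4$, we
get $2^N\geq r^{-m}>256$, so $N\geq9$. The expression is less than
$0.47$ for $N=9$ and $r=1/5$, so $r<1/5$.

Now let $|u|=r$, so that $\delta<0.4$. In Note~\ref{not:phi} we have
$c\geq(1-r)(1-r^2)>3/4$. Hence $|\varphi(u)|/\varphi(r)\geq1+0.32\delta$.
Next,
\[
\psi(u)=\frac{1+u^{q-2}-2u^{q-1}}{1-u^q},\qquad
0\leq r^l-\re u^l\leq l^2r^{l-1}\delta\leq\delta\quad(l\geq1).
\]
The numerator of $\psi$ is at least 1 at $r$, and its real part at $u$
falls below that value by at most $\delta$. For the denominator,
\[
\frac{|1-u^q|}{1-r^q}\leq1+\frac{q^2r^{q-1}\delta}{(1-r^q)^2}
\leq1+0.4\delta.
\]
Combining these bounds with $L(r)=1$ and $N\geq9$, we obtain
\[
|L(u)|\geq\frac{(1+2.88\delta)(1-\delta)}{1+0.4\delta}
\geq\frac{1+0.7\delta}{1+0.4\delta}\geq1+0.25\delta,
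\]
as required. \HB

\smallskip
By Claim 5 and Rouch\'e's theorem, for $0<\tau<1$ the function $L-\tau$
has at least $m$ zeros in $|u|<r$. Letting $\tau\uparrow1$, we see that
$L-1$ has at least $m\geq3$ zeros in $|u|\leq r$, counted with
multiplicity. By Claim 5 its only zero on the circle is $r$. This zero
has multiplicity at most 2, since $\delta=|u-r|^2/(2r)$ on the circle.
So $L-1$ has a zero in $|u|<r$, which contradicts (\ref{eq:noroot}). \HB
\end{proof}

Together with Theorem~\ref{thm:order} this answers the question of the
Introduction.

\begin{corollary}
Let $n\geq3$ and $k\geq2$. For almost every prior, a suffix of the
improvement path of fictitious play in $\mathcal{G}$ is a legitimate
execution of Dijkstra's first solution, for some cyclic order on the $k$
colours.
\end{corollary}

\section{Related work and discussion}

The game $\mathcal{G}$ and the definition of self-stabilization through
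improvement paths are due to \cite{AS18}. The bound of $n-1$ colours,
from \cite{FHP05}, concerns an adversary who chooses the next player to
move. Theorems~\ref{thm:all} and~\ref{thm:main} lower it to $n-3$ for
all regular plays and to 2 for generic priors, and they assume no order
on the colours. This is possible because the players now share a clock
and keep unbounded real counts. So our theorems say nothing about the
number of states needed by finite machines. Randomization is another
known way to manage with few values \cite{Her90}, whereas the plays
considered here are deterministic.

Shapley \cite{Sha64} discovered that fictitious play can approach a
cycle. The case $n=3$, $k=2$ of $\mathcal{G}$ is the example of Jordan
\cite{Jor93}, whose limit polygon was analysed by Gaunersdorfer and
Hofbauer \cite{GH95}. Our function $V$ is a version of the sum of the
best-response payoffs, a standard tool in that literature. With three
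players there is no competing cycle to exclude, since every improvement
path self-stabilizes \cite{AS18}.

Linear return maps along a periodic sequence of joint strategies were
studied by Krishna and Sj\"ostr\"om \cite{KS98}. The closest recent work
is that of Biggar and Papadimitriou \cite{BP26}. They give a spectral
test for the stability of a given periodic sequence under fictitious
play, and the use of an invariant cone in our Claim 1 is the same as in
their Theorem 2.7. They also prove that a cycle that no improvement step
leaves is stable. For $k=2$ the legitimate joint strategies form such a
cycle. For $k\geq3$ they do not, because player 1 has a choice. In
either case the stability of one cycle leaves open that other cycles
attract open sets of priors. Parts 2--6 of the proof of
Theorem~\ref{thm:main} exclude this for every periodic sequence of
colours with several privileges.

For $k=2$, after a change of time, fictitious play in $\mathcal{G}$ is a
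piecewise linear negative feedback loop. Glass and Pasternack
\cite{GP78} determined the behaviour of such systems within a cyclic
attractor, which here consists of the legitimate joint strategies. So
the convergence in Theorem~\ref{thm:order} is essentially known for two
colours. The number of privileged players then corresponds to the
discrete Lyapunov function of Mallet-Paret and Smith \cite{MS90}, and
Theorem~\ref{thm:main} parallels the rarity of rapid oscillations in
delay equations with monotone negative feedback \cite{MW94}. These
theories concern scalar signals, while for $k\geq3$ each player responds
to a vector.

Two questions remain open. We have no estimate of the number of steps
that fictitious play needs to self-stabilize from a typical prior. We
have also not treated discrete time, where the switching moments are
rounded and the system (\ref{eq:system}) no longer holds exactly.

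\end{document}
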